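# Facility-Pair Predictions Suffice for Near-Optimal Strategyproof Two-Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategyproof mechanisms that locate two facilities on the line and receive, as their only advice, a predicted pair of facility locations. The best previous randomized guarantee in this model has consistency approaching 3. Consistency near 1 with constant robustness was known only when the location of every individual agent is predicted. We show that this extra information is unnecessary. For every $\varepsilon>0$, we construct an anonymous strategyproof mechanism whose expected social cost, on every profile, is at most $1+\varepsilon$ times the cost of the predicted pair and at most $R(\varepsilon)$ times the optimum. The constant $R(\varepsilon)$ is very large but does not depend on the number of agents. Together with a known lower bound, this determines exactly which consistency guarantees are compatible with constant robustness.

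## 1 Introduction

A planner who locates public facilities relies on what the agents say about their locations, and an agent may lie to bring a facility closer. Strategyproof mechanisms remove this incentive, usually at a cost in efficiency (Procaccia & Tennenholtz, 2013). We ask whether that cost can be nearly eliminated when the planner has a good candidate solution but cannot trust it.

**Two Facilities without Predictions.** For $n\ge5$ agents on the line, the best deterministic approximation ratio for the social cost is $n-2$ (Fotakis & Tzamos, 2014). The randomized PROPORTIONAL mechanism has ratio 4 (Lu et al., 2010). This was recently lowered to $11/3$ (Ma & Peng, 2026) and to about $3.519$ (Jia, 2026; Chan et al., 2026). No ratio below $(1+\sqrt2)/2$ is possible (Ma & Peng, 2026).

**Two Facilities with Predictions.** Xu & Lu (2022) introduced predictions to this problem. The closest work to ours is Anonymous (2027), which compares two prediction types. Given a predicted location for each named agent, their randomized mechanism is $(1+\varepsilon)$-consistent and $O(\varepsilon^{-2})$-robust. Given only a facility pair, they obtain consistency $3+\tau$ and robustness $3+1/\tau$. They also show that a pair does not help deterministic mechanisms of finite robustness. They leave open how far randomized consistency can be lowered with a pair.

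Their near-optimal mechanism uses the prediction to decide in advance which agents represent each cluster. A pair identifies no such agents and does not reveal the cluster sizes. Representatives must then be chosen from the reports, and that choice can be manipulated.

### 1.1 Our Contributions

- **Near-perfect consistency.** A facility pair allows consistency $1+\varepsilon$ with robustness independent of $n$ (Theorem 1). The two prediction types therefore admit the same consistency guarantees under constant robustness (Corollary 1).
- **A guarantee for every recommendation.** The factor $1+\varepsilon$ holds against the predicted pair even when that pair is not optimal. A pair produced by any heuristic or learned from past data can thus be given a worst-case guarantee at an arbitrarily small loss.

We do not determine the optimal trade-off. Our robustness bound is a tower of four exponentials in $1/\varepsilon$, while the known lower bound is $\Omega(1/\varepsilon)$.

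**Organization.** Section 2 gives the model. Section 3 defines the mechanism, bounds its cost, and derives the theorem. Section 4 lists open questions. Appendices A and B prove the supporting lemmas and incentive bounds.

### 1.2 Additional Related Work

Christodoulou et al. (2024) study advice about the outcome and measure performance against the recommended solution. Barak et al. (2024) obtain ratio $3.6+O(\delta)$ for two facilities when a $\delta$ fraction of predicted agent locations may be wrong. For one facility in general metrics, Chen et al. (2024) obtain near-perfect consistency at equilibrium with a mechanism that is not strategyproof.

We use several earlier ideas. Projecting a prediction onto the span of the reports is a phantom-median rule (Moulin, 1980), used with predictions by Agrawal et al. (2022). Distance-proportional sampling is due to Lu et al. (2010), and Anonymous (2027) bias it in a predicted direction. Nissim et al. (2012) make an almost truthful mechanism exactly truthful by mixing in one that penalizes lies. Their penalty restricts how agents may use the outcome. Ours is PROPORTIONAL itself, so the model is unchanged.

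## 2 Preliminaries

A profile is $z\in\mathbb R^n$. For a facility pair $Y$, let $d(x,Y)$ be the distance from $x$ to the nearer facility. Put $\mathrm{SC}(Y;z)=\sum_j d(z_j,Y)$ and $\mathrm{OPT}(z)=\min_Y\mathrm{SC}(Y;z)$. A mechanism maps the reports and a fixed predicted pair $\pi$ to a random pair.

**Definition 1.** A mechanism is *strategyproof* if, for every $\pi$, no agent can lower her expected distance by misreporting. It is *$C$-consistent* if its expected social cost is at most $C\cdot\mathrm{OPT}$ whenever $\pi$ is optimal. It is *$R$-robust* if its expected social cost is always at most $R\cdot\mathrm{OPT}$. Both bounds must hold for all $n$.

Write $T_t=\sum_j|z_j-t|$. PROPORTIONAL places one facility at a uniformly random report $F$, the *anchor*. It places the other at $z_j$ with probability $|z_j-F|/T_F$, or at $F$ if $T_F=0$. Its expected social cost is at most $4\,\mathrm{OPT}$ (Lu et al., 2010).

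Suppose agent $i$, located at $x$, reports $y$, and put $r=|x-y|$. Under PROPORTIONAL her expected cost rises by
$$\frac1n\Big(\Gamma+\sum_{j\ne i}\Delta_{z_j}\Big).\tag{1}$$
Here $\Gamma$ is her loss when she is the anchor, and $\Delta_F$ is her loss when the anchor is fixed at $F$.

**Lemma 1 (Penalty for Lying).**

(a) $\Gamma\ge\frac1{4n}\sum_{j\ne i}\min\{r,|x-z_j|,|y-z_j|\}$. If $\sum_{j\ne i}|z_j-y|\ge4nr$, then $\Gamma\ge r/2$. If $vn$ reports are at distance at least $1/3$ from both $x$ and $y$, then $\Gamma=\Omega(\min\{r,v\})$.

(b) Fix $F$. Let $c$ be the agent's truthful cost, let $u=|x-F|-c$, and mark values after the deviation with primes. Then
$$\Delta_F\ge\max\{u'(T_F'/T_F-1),\ c\,(T_F/T'_F-1)\}\ge0,$$
where a term with zero denominator is read as zero.

*Proof.* (a) We have $\Gamma=\sum_{j\ne i}|z_j-y|\min\{r,|x-z_j|\}/\sum_{j\ne i}|z_j-y|$, or $\Gamma=r$ if the denominator vanishes. Let $\sigma_j$ be the minimum in the statement. Let $N$ sum the distances $|z_j-y|$ that are at least $2r$, and let $J$ index the other $j\neq i$. For $j\in J$, one factor of the numerator term is at least $r/2$ and the other is at least $\sigma_j$. Hence
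$$\Gamma\ge\frac{rN+\frac r2\sum_{j\in J}\sigma_j}{N+2r|J|}.$$
This bound increases in $N$, and $N\ge2r(n-1-|J|)$ gives the first claim. In the second claim, $N\ge2nr$. The third follows from $N\ge vn/3$ if $r\le1/6$, and from the first claim otherwise.

(b) Put $a=|x-F|$. The agent's own report contributes $a^2$ to $uT_F$ and at most $(a+r)(a-r)_+\le a^2$ to $u'T'_F$. It contributes nothing to $cT_F$. Thus $uT_F\ge u'T_F'$ and $c'T'_F\ge cT_F$. Now use $\Delta_F=u-u'=c'-c$. ∎

**Finite Sets.** For a finite set $S$, write $\alpha=\min S$, $\beta=\max S$ and $D(S)=\beta-\alpha$. Its *hull* is $[\alpha,\beta]$. Let $[t]_S$ be the projection of $t$ onto the hull, and let $\bar\alpha,\bar\beta$ be the projections of $\alpha,\beta$ onto $[0,1]$.

The random point $\mathrm{rd}_S(t)$ rounds $[t]_S$ to its neighbors in $S$ while preserving the mean; points of $S$ stay fixed. Rounding to a superset of $S$ and then to $S$ has the same law as rounding directly to $S$. For $x\in S$, we have $\mathbb E|x-\mathrm{rd}_S(t)|=|x-[t]_S|$.

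## 3 Near-Perfect Consistency with Facility-Pair Predictions

**Theorem 1.** *For every $0<\varepsilon\le1$, there is an anonymous randomized strategyproof mechanism $M$ such that, for every $n$, profile $z$ and pair $\pi$,*
$$\mathbb E\,\mathrm{SC}(M(z;\pi);z)\le\min\{(1+\varepsilon)\,\mathrm{SC}(\pi;z),\ R(\varepsilon)\,\mathrm{OPT}(z)\},$$
*where $R(\varepsilon)=\exp\exp\exp\exp O(1/\varepsilon)$.*

Anonymous (2027, Theorem 5) prove that consistency 1 is incompatible with finite population-independent robustness, under either prediction type. An optimal pair can be computed from a predicted profile, so we obtain the following.

**Corollary 1.** *Under either prediction type, consistency $C$ is attainable with finite population-independent robustness if and only if $C>1$.*

### 3.1 The Mechanism

We sample a small committee and let it place the facilities as close to the prediction as its members support. If the population is far more spread out than the committee, the committee chooses only one facility and the population chooses the other. The thresholds between these regimes are random on a logarithmic scale, so a lie has little effect on which regime applies.

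If the predicted points coincide, replace one of them by any other point; this cannot raise $\mathrm{SC}(\pi;z)$. Rescale so that $\pi=\{0,1\}$, and put $\delta(t)=d(t,\pi)$.

**Parameters.** Fix a committee size $L\ge2$ and a small $\gamma_1>0$. With $K_j=\gamma_j^{-1}e^{1/\gamma_j}$, set
$$\eta=K_1^{-10},\qquad\gamma_2=\eta^{10},\qquad\gamma_3=K_2^{-10}.$$
From independent uniform $U_1,\dots,U_5\in(0,1)$, draw
$$K=\gamma_1^{-1}e^{U_1/\gamma_1},\quad\rho=\gamma_2e^{-U_2/\gamma_2},\quad\Lambda=\eta^{-1}e^{U_3/\gamma_2},\quad\Theta=\gamma_3^{-1}e^{U_4/\gamma_3}/U_5.$$
Their logarithms have densities at most $\gamma_1,\gamma_2,\gamma_2,\gamma_3$, respectively. Moreover, $K\le K_1$, both $1/\rho$ and $\Lambda$ are at most $K_2$, and
$$\min\{1,1/(\gamma_3t)\}\le\Pr[\Theta>t]\le K_3/t.\tag2$$
Unless stated otherwise, $O(\cdot)$ hides factors polynomial in $L$. We write $o(X)$ for $O(\sqrt{\gamma_1}\,X)$. All bounds are uniform in $n$ and the profile.

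**Definition 2 (Basic Rules).** Let $S$ be a finite set. Call a point *near* if it lies in $[1-K,K]$, and *far* otherwise.

- The *spread rule with target $t$* opens $m=\mathrm{rd}_S(t)$. It also opens $\alpha$ with probability $(m-\alpha)/D(S)$, and $\beta$ otherwise.
- The *core rule* draws $\xi$ uniformly from $(1/2,1)$. It opens $y_1=\alpha$ if $\alpha\ge0$, and $y_2=\beta$ if $\beta\le1$. In the remaining cases it uses, respectively,
$$y_1=\min\{0,\max\{t\in S:t\le\xi\bar\beta\}\},\qquad y_2=\max\{1,\min\{t\in S:1-t\le\xi(1-\bar\alpha)\}\}.$$
- The *anchor* is $\Phi(S)=\mathrm{rd}_S(t)$ for a random target $t$. Compute $\bar\alpha,\bar\beta$ from the near points of $S$ only. Then $t=\bar\beta$ with probability $(\bar\alpha+\bar\beta)/2$, and $t=\bar\alpha$ otherwise. If no point is near, $t=1/2$.

**Definition 3 (Committee Rule).** For $|S|\ge2$, define $Q(S)$ as follows.

1. If $S$ has a far point, use the spread rule with the target of $\Phi(S)$.
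2. If all points are near, $\beta\ge1/12$ and $\alpha\le11/12$, use the core rule.
3. If all points are near and $\beta<1/12$, call $S$ *left-sided*. Call the reports above $1/2$ *votes*, and let $v$ be their fraction in the whole profile. Put
$$\kappa=12\beta_+,\qquad\theta=D(S)/(4K),\qquad\nu=\min\{1/2,v/\gamma_1\}.$$
Use the core rule, the spread rule with target $0$, or the scout rule, with probabilities proportional to $\kappa$, $(1-\kappa)\theta$ and $(1-\kappa)\nu$.
4. Otherwise $S$ is *right-sided*. Reflect step 3 about $1/2$, counting reports at most $1/2$ as votes.

The *scout rule* opens $A=\mathrm{rd}_S(0)$. If $A>-1/4$, it opens a second facility, the *scout*, at $1-b$; otherwise both facilities are at $A$. Here $b$ is the largest number in $[\max\{\alpha,-1/4\},3\beta_+]$ that gives the point $1/2$ the same expected cost as the weighted mixture of the other two rules. Appendix A.2 shows that $b$ exists.

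The scout serves a small cluster that the committee has missed. For the analysis, $Q$ returns the point itself on a singleton.

**Definition 4 (Activation Sampling).** Given an anchor $F$ with $T_F>0$, choose the *goal* 1 if $F$ is below a uniform point of $[1/3,2/3]$, and the goal 0 otherwise. Measure coordinates from $F$ toward the goal, whose coordinate is $\ell\ge1/3$. Draw $\zeta$ uniformly from $[1/4,1/3]$. Each report with coordinate $w>0$ is independently *active* with probability
$$1-\exp(-\Lambda\min\{w,\ell/2\}/T_F).$$
The partner $G(F)$ is chosen as follows.

- If no report is active, choose $z_j$ with probability $|z_j-F|/T_F$.
- If the largest active coordinate is at most $\ell$, choose that coordinate.
- Otherwise, choose the larger of $\ell$ and the smallest active coordinate that is at least $\zeta\ell$.

If $T_F=0$, put $G(F)=F$.

**Definition 5 (Mechanism $M_L$).**

1. Sample $L$ agents uniformly with replacement. Their reports form the committee $C=(c_1,\dots,c_L)$.
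2. Call $t,t'$ *close* if $|t-t'|\le\rho\min\{\delta(t),\delta(t')\}$. *Thin* $C$ to the set $S$ of members that are not close to any earlier member.
3. If $|S|=1$ or $T_{c_1}\ge\Theta nD(C)$, *override*: draw $F=\Phi(S)$ and return $\{F,G(F)\}$. Otherwise return $Q(S)$.

Following a chain of close members shows that every member $t$ is within $O(\rho\delta(t))$ of $S$.

Write $h(x;S)$, $f(x;S)$ and $g(x;S)$ for the expected distances from $x$ to $Q(S)$, to $\Phi(S)$ and to the override outcome. These expectations include $K$. The next two lemmas are proved in Appendices A and B.1.

**Lemma 2 (Committee Rule).**

(a) $h(x;S)\le f(x;S)$ for every $x\in\mathbb R$.

(b) For fixed $S$, no agent gains under $Q(S)$ by changing whether her report is a vote.

(c) Put $r=|x-y|$ and $s=\max_{t\in S}\min\{r,|x-t|,|y-t|\}$. Then
$$h(x;S\cup x)\le h(x;S\cup y)+o(s),\qquad f(x;S\cup x)\le f(x;S\cup y)+o(r).$$

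(d) Moving one point of $S$ by $t$ changes the law of $\Phi(S)$ by $O(t)$ in Wasserstein distance. It changes the law of $Q(S)$, with the scout deleted, by $O(K_1t)$, using Hausdorff distance between outcomes.

(e) Let $D(X)\le2s\le2\eta r$, and let $y$ be at distance between $r/2$ and $2r$ from $X$. On $X\cup y$, the scout rule has probability $O(K_1^2v/r)$. Every other outcome has one facility in the hull of $X$. Its other facility is $y$, except with probability $O(K_1D(X)/r)$. For $x\in X$, moving $y$ by at most $2s$ changes $h(x;X\cup y)$ by $o(s)+O(K_1^3vs/r)$. The terms in $v$ occur only if the set can be left- or right-sided.

**Lemma 3 (Activation Sampling).** For fixed $\Lambda$, parts (a) and (b) hold even conditional on any given reports being inactive.

(a) For every point $p$,
$$\mathbb E\,d(p,\{F,G(F)\})\le\frac{1+\Lambda}{T_F}\sum_j|z_j-F|\,d(p,\{F,z_j\}).$$

(b) $\Pr[|G(F)-F|\le B]=O(\Lambda nB/T_F)$.

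(c) If $T_t\ge K_2^7nB$ whenever $|t-x|\le B$, then $t\mapsto\mathbb E(|x-t|-|x-G(t)|)_+$ is $o(1)$-Lipschitz on that interval.

(d) Fix $F$ and use the notation of Lemma 1(b). Under $G$, the deviation gains at most $o(\Delta_F)$. The truthful cost is $O(K_2c)$. After the deviation, the expected saving relative to $|x-F|$ is $O(K_2u')$.

### 3.2 Strategyproofness

A report enters $M_L$ as an entry of the profile and possibly as a committee member. Definition 5 still makes sense when these roles are varied separately. Appendix B proves the following bounds for a deviation from $x$ to $y$.

**Proposition 1.** *Fix the committee locations. Changing the agent's profile entry from $x$ to $y$ gains at most $o(\Gamma/n+\mathbb E\Delta_{\Phi(S)})$.*

**Proposition 2.** *Fix the profile after the deviation. Changing one committee member from $x$ to $y$ gains at most $o(s+\Gamma)$. Here $s$ is the maximum of $\min\{r,|x-t|,|y-t|\}$ over the other members $t$.*

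Change the profile entry first, and then the agent's committee seats one at a time. The anchor is a committee member and $\Delta_x=0$, so $\mathbb E\Delta_{\Phi(S)}\le\frac Ln\sum_{j\ne i}\Delta_{z_j}$. She holds each seat with probability $1/n$. Conditional on this, $\mathbb Es\le4L\Gamma$ by Lemma 1(a), because her other seats contribute zero to $s$. Her total gain in $M_L$ is therefore at most
$$o(1)\cdot\frac1n\Big(\Gamma+\sum_{j\ne i}\Delta_{z_j}\Big).\tag3$$
This is an arbitrarily small fraction of the penalty (1).

### 3.3 Consistency and Robustness

Let $J_0=(-\infty,1/2]$ and $J_1=(1/2,\infty)$, and let $v_p$ be the fraction of agents in $J_p$. Costs in the next two proofs are divided by $n$.

**Proposition 3.** *With an absolute constant in $O(\cdot)$,*
$$\mathbb E\,\mathrm{SC}(M_L)\le\Big(1+o(1)+O\Big(\sum_{p=0,1}\min\{Lv_p,1/(Lv_p)\}\Big)\Big)\mathrm{SC}(\pi;z).$$

*Proof.* All $O(\cdot)$ constants in this proof are absolute. Let $Z_p$ be the cost of serving $J_p$ at $p$, and put $Z=Z_0+Z_1$. Let $\chi=\max_k\delta(c_k)$, so $\mathbb E\chi\le LZ$. Let $k_p$ count the members in $J_p$.

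Call an agent in $J_p$ *exposed* if no member lies weakly between her and $p$. If $k_p\ge1$, let $\psi_p$ be $d(p,C\cap J_p)$ times the fraction of all agents who are exposed in $J_p$. If $k_p=0$, let $\psi_p=v_p\chi$. We claim that, conditional on $C,\rho,\Theta$, the expected cost is at most
$$Z+O(\psi_0+\psi_1)+o(Z+\chi).\tag4$$

This suffices. Given $k_p\ge1$, bound the distance using the first member in $J_p$ and the exposed fraction using the others. Their means are at most $Z_p/v_p$ and $2v_p/k_p$, so $\mathbb E[\psi_p\mid k_p]\le2Z_p/k_p$. Also $\mathbb E[v_p\chi;\,k_p=0]\le Lv_p(1-v_p)^{L-1}Z$. Since $k_p$ is binomial, $\mathbb E\psi_p=O(\min\{Lv_p,1/(Lv_p)\})Z$.

*Step 1: Represented sides.* By Lemma 2(d), replacing $S$ by $C$ changes $\Phi$, and $Q$ without its scout, by $o(\chi)$. We make this replacement when analyzing them.

If $k_p\ge1$, then $\mathrm{rd}_C(p)$ serves $J_p$ at expected cost at most $Z_p+2\psi_p$. Indeed, only exposed agents lose relative to $p$, and $\mathbb E|\mathrm{rd}_C(p)-p|\le2d(p,C)$.

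The core rule satisfies the same bound. Take $p=0$. The only new case has $y_1<0<\beta$, with no member in $(y_1,\bar\beta/2]$. If $\bar\beta=1$, only exposed agents lose, by at most $|y_1|=d(0,C\cap J_0)$. Otherwise $y_2=\beta$. Then only the exposed agents in $(y_1,\beta/2)$ lose, by at most $\min\{|y_1|,\beta\}\le2d(0,C)$.

We also note that an override implies
$$D(C)=o(\chi)\quad\text{or}\quad D(C)\le\gamma_3(Z+1+\chi).\tag5$$

*Step 2: Both sides are represented, or $\chi\ge1/20$.* Every outcome has a facility in the hull of $C$. An unrepresented side therefore loses at most $v_p(1+\chi)=O(\psi_p)$.

For a represented side there are three cases.

- If there is an override, (5) gives $D(C)=o(Z+\chi)$, since $\chi\ge1/20$ or $D(C)\ge9/10$. The anchor is within $D(C)$ of $\mathrm{rd}_C(p)$.
- If $C$ has a far point, then $1=o(\chi)$. The anchor is within Wasserstein distance 1 of $\mathrm{rd}_C(p)$.
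- Otherwise $Q$ uses the core rule or opens $\mathrm{rd}_C(p)$.

Step 1 gives (4) in each case.

*Step 3: Only one side is represented and $\chi<1/20$.* By symmetry let it be $J_0$, and write $v=v_1$. Without an override, Step 1 handles $J_0$. With probability $1-O(\chi/\nu)$, a scout is opened within $3\chi$ of 1. Thus $J_1$ loses $O(v\chi+\gamma_1\chi)$.

With an override, the anchor differs from $\mathrm{rd}_C(0)$ with probability at most $\chi$. By (5), this costs $\chi D(C)=o(Z+\chi)$. The goal is 1. Split $J_1$ at a median into two possibly overlapping halves. If both contain an active report, $G(F)$ lies between 1 and that median, so $J_1$ loses nothing.

A given half has no active report with probability at most $\exp(-\Lambda v/(8(Z+v+\chi)))$. The loss on this event is at most $2v$. Its conditional expectation is also $O(\Lambda(Z+\chi))$, by Lemma 3(a) with $p=1$: the sum there is $O(n(Z+\chi))$, and $T_F\ge nv/3$. Use the first bound if $v\le Z+\chi$ and the second otherwise. The expected loss is $O((Z+\chi)/\Lambda)$, which proves (4). ∎

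**Proposition 4.** *$M_L$ is $O(K_3)$-robust.*

*Proof.* Fix optimal centers $p_1,p_2$ and their clusters. Let $Z^*=\mathrm{OPT}/n$, and let $\chi^*$ be the largest optimal cost of a member. Then $\mathbb E\chi^*\le LZ^*$. We bound each contribution by $O(K_3(Z^*+\chi^*))$.

Consider an override with $F$ in the first cluster. Let $m$ be the fraction of agents in the second, and put $B=|F-p_2|$. If $mB\le2Z^*$, the anchor alone suffices. Otherwise $T_F\ge nmB/2$, and the sum in Lemma 3(a) for $p=p_2$ is at most $2nB(Z^*+\chi^*)$. The cost is then $O(\Lambda(Z^*+\chi^*))$.

If the committee meets only one cluster, then $D(C)\le2\chi^*$. By (2), $Q$ is used with probability at most $K_3nD(C)/T_{c_1}$. Its cost is at most $T_{c_1}/n+D(C)$, as required.

Suppose the committee meets both clusters and $Q$ is used. If $B'=|p_1-p_2|\le100\chi^*$, any facility in the hull suffices. Otherwise $S$ meets both clusters. Indeed, if a pair from different clusters is close, then so is every pair within a cluster, and $|S|\ge2$ forces one survivor from each.

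By Lemma 2(d), we may now replace $S$ by one point from each cluster at cost $O(K_1\chi^*)$. Both points are opened unless the scout rule is used, which has probability $O(K_1^2v/B')$ and so adds $O(K_1^2v)$. In that case either $\chi^*\ge1/10$, or every vote is at constant distance from both centers. Thus $v=O(Z^*+\chi^*)$. ∎

*Proof of Theorem 1.* With probability $\varepsilon/6$, run PROPORTIONAL. Otherwise run $M_L$, with $L$ uniform in $\{2,4,\dots,2^m\}$. This mechanism is anonymous.

For each $v$, the sum of $\min\{Lv,1/(Lv)\}$ over these $L$ is at most 4. Take $m=O(1/\varepsilon)$ sufficiently large, and take $1/\gamma_1$ to be a sufficiently large polynomial in $2^m/\varepsilon$. By Proposition 3, the average of the $M_L$ costs at most $(1+\varepsilon/2)\mathrm{SC}(\pi;z)$. PROPORTIONAL costs at most $4\,\mathrm{SC}(\pi;z)$, so the first bound follows.

The gain (3) is at most $\varepsilon/6$ times (1), so the mixture is exactly strategyproof. Proposition 4 gives robustness $O(K_3)$. Finally, $1/\gamma_1=\exp O(1/\varepsilon)$, and each of $K_1,K_2,K_3$ adds one exponential. ∎

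## 4 Conclusion

Two predicted locations are enough to bring the cost of strategyproofness arbitrarily close to zero while keeping a constant worst-case ratio. The main remaining question is whether robustness polynomial in $1/\varepsilon$ is possible with this advice. It is also open whether Theorem 1 extends to three or more facilities.

## A The Committee Rule: Proofs and Details

This appendix proves Lemma 2. We fix $K$ in Sections A.1–A.3.

### A.1 The Basic Rules

Consider two properties of a rule on finite sets.

- **(I1)** If $x\in S$, adding a point does not lower the expected cost of $x$.
- **(I2)** Adding $x$ to $S$ does not raise the expected cost of $x$.

**Lemma 4.** *The core rule and every spread rule with a fixed target satisfy (I1) and (I2).*

*Proof.* For the spread rule, the cost of $x\in S$ given the rounded point $m$ is
$$|x-m|-\frac{((m-x)^2-k^2)_+}{D(S)}.\tag{A.1}$$
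Here $k$ is the distance from $x$ to the endpoint on the side opposite to $m$. This function of $m$ is 1-Lipschitz on the hull and concave on each side of $x$.

Concavity and two-stage rounding give (I1) for a new point inside the hull. For a new point $y>\beta$, expression (A.1) increases when $m\ne y$. When $m=y$, the outcome $\{\alpha,y\}$ replaces $\{\alpha,\beta\}$. The case $y<\alpha$ is symmetric.

For (I2), the new rounded point is either $x$ or the old one. If $x$ is inside the old hull, nothing else changes. If $x>\beta$, her saving rises from $(\beta-m)^2/(\beta-\alpha)$ to $(x-m)^2/(x-\alpha)$.

For the core rule, fix $\xi$. If $x\in S$ and $x\le0$, her cost is $y_1-x$, and adding points can only raise $y_1$. Adding such an $x$ to a set with $\alpha\le0$ either serves her exactly or changes nothing. If $\alpha>0$, it creates a facility in $[x,0]$. The case $x\ge1$ is symmetric.

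If $x\in S\cap(0,1)$, then $y_1\le\bar\alpha$ and $y_2\ge\bar\beta$, and her presence forces equality at the nearer end. Her cost is $\min\{x-\bar\alpha,\bar\beta-x\}$, which gives both properties. ∎

### A.2 Domination and Voting

*Proof of Lemma 2(a).* We first show that the core rule costs at most $f_0(x)=\mathbb E|x-\mathrm{rd}_S(0)|$ at every $x$. This is immediate unless 0 lies strictly between consecutive points $l<0<k$ of $S$.

If $k\le\bar\beta/2$, then $y_1=0$ and Jensen's inequality applies. If $k\ge\bar\beta$, the outcome is $\{l,k\}$. Otherwise it is $\{0,\bar\beta\}$ with probability $\sigma=2(\bar\beta-k)/\bar\beta$, and $\{l,\bar\beta\}$ with the remaining probability.

Since $f_0(x)\ge\max\{|x|,d(x,\{l,k\})\}$, the claim holds for $x\le(l+k)/2$ and for $x\ge\bar\beta/2$. Between these points $f_0$ is linear. The upper bound $\sigma|x|+(1-\sigma)d(x,\{l,\bar\beta\})$ is at most $f_0$ at both ends and is convex on each side of $(l+\bar\beta)/2$. At that point the required inequality is
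$$\sigma\min\{|l|,\bar\beta\}\ge\frac{(\bar\beta-k)|l|}{k+|l|},$$
which follows from $k>\bar\beta/2$.

By symmetry, the core rule also costs at most $\mathbb E|x-\mathrm{rd}_S(1)|$. On near sets, $\Phi$ is a mixture of these two roundings, which settles step 2 of Definition 3. In step 3, the core rule has probability at least $\kappa\ge(\bar\alpha+\bar\beta)/2$, and the other rules open $\mathrm{rd}_S(0)$. Step 4 is symmetric, and step 1 opens $\Phi(S)$. ∎

*Existence of $b$ and proof of Lemma 2(b).* Let $S$ be left-sided, and let $h_0$ be the cost function of the mixture without the scout rule. We have just shown $h_0\le f_0$. Hence $f_0(1/2)-h_0(1/2)$ lies in $[0,\beta-\mathbb EA]$.

The scout saves the point $1/2$ the amount $\mathbb E[(b-A)_+;\,A>-1/4]$. This is continuous in $b$ and vanishes at $b=\max\{\alpha,-1/4\}$. At $b=3\beta_+$ it is at least $\beta-\mathbb EA$. That is clear unless $\alpha<0<\beta$. In that case $\mathbb EA=0$ and $\Pr[A\le-1/4]\le4\beta\le1/3$, so the saving is at least $2\beta-\beta$. Thus $b$ exists, and the scout lies in $[3/4,5/4]$.

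A point $x\le1/4$ never uses the scout, so its cost under the scout rule is $f_0(x)\ge h_0(x)$. On $[1/4,1/2]$, the scout-rule cost is concave and $h_0$ is linear, with equality at $1/2$. Beyond $1/2$, $h_0$ has slope 1. Therefore voters weakly prefer the scout rule, and all other agents weakly prefer the remaining mixture. The probability of the scout rule increases with $v$, which proves (b). ∎

### A.3 Exact Incentives on Near Sets

**Lemma 5.** *$Q$ satisfies (I1) and (I2) when all points involved are near.*

*Proof.* Singletons are immediate. By Lemma 4 and symmetry, assume the smaller set $S$ is left-sided. Mark values for the larger set with primes, and put $\kappa'=1$ if it uses only the core rule. The total weight $\Sigma=\kappa+(1-\kappa)(\theta+\nu)$ satisfies $\Sigma\le\Sigma'\le1$, because $\theta,\theta',\nu\le1/2$. Write $h_c,h_s$ for the costs of the core and spread rules.

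*Step 1: (I1) when adding $y$ leaves $[0]_S$ unchanged.* With $f_0=|x-[0]_S|$, the cost is
$$f_0-\frac{\kappa(f_0-h_c)+(1-\kappa)\theta(f_0-h_s)}{\Sigma}.$$
Both numerator terms are nonnegative, so it suffices to show that neither increases. For $\theta(f_0-h_s)$, use Lemma 4 if $y$ is inside the hull and (A.1) otherwise.

For the first term, Lemma 4 suffices unless $y>\beta\ge0$. For $\beta\le y\le1$, the core rule's saving with top point $y$ is
$$(2x-\bar\alpha-y)_+\quad\text{if }x\ge0,\qquad |l|(2k/y-1)_+\quad\text{if }x<0,$$
where $l<0\le k$ are consecutive in $S$. For $y>1$ the saving is zero. In both cases $y$ times the saving is nonincreasing in $y$. Since $\kappa=12\beta$ and $\kappa'\le12y$, the claim follows.

*Step 2: (I1) when $[0]_S$ moves by $t>0$.* Either $y<\alpha$ and $\alpha>0$, or $y>\beta$ and $\beta<0$. Before the addition, $A$ is an endpoint, and every non-scout outcome is $\{\alpha,\beta\}$. Write its cost as $f_0-q$, with $0\le q\le D(S)$. If the scout rule has probability $P$, the old cost is $f_0-(1-P)q$. Also $Pq\le\nu D(S)/\theta=4K\nu$.

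After the addition, the scout rule costs $f_0+t$. Other outcomes cost at least $f_0$, except those containing the endpoint opposite to the old $A$, which cost at least $f_0-q$. These have total weight at most $w+(1-\kappa')t/(4K)$, where $w=\kappa+(1-\kappa')\theta$. In the first case $\kappa'=\kappa$, and in the second $\kappa=0$. Either way $wP=(1-\kappa')\nu(1-P)$. The weighted sum of new costs minus the old cost is therefore at least
$$-\Big(w+\frac{(1-\kappa')t}{4K}\Big)Pq+(1-\kappa')\nu\big((1-P)q+t\big)\ge0.$$

*Step 3: (I2).* If $x$ is in the hull, the weights are unchanged and each of the three rules becomes weakly better for her.

Suppose $x<1/12$ is outside the hull. Then $\kappa'h_c'\le\kappa h_c$, since either $h_c'=0$ or $\kappa'=\kappa$. Also $f_0'\le f_0$ and $\theta'h_s'\le\theta h_s$. For the last inequality with $x>\beta$, the quantity $\mathbb E[(A-\alpha)(x-A)]/(4K)$ lies between the two sides; $x<\alpha$ is symmetric. Thus the weighted cost falls while $\Sigma$ rises.

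If $1/12\le x\le1$, her new cost is zero. If $x>1$, it is $x-1$ with probability at most $2\beta_+$ and zero otherwise. Her old cost was at least $\kappa(x-1)$. ∎

### A.4 Far Points

We first record a property of the target of $\Phi$. Let $t_x,t_y$ be its values on $S\cup x$ and $S\cup y$. Suppose $x,y$ are near, and let $\varphi$ be 1-Lipschitz with slope at least $1-\vartheta$ along the path from $x$ to $y$. Then
$$\mathbb E\varphi(t_x)-\mathbb E\varphi(t_y)\le\vartheta.\tag{A.2}$$
To see this, move the report continuously from $x$ to $y$. An endpoint of $[\bar\alpha,\bar\beta]$ moves only while it equals the report, for a total length of at most 1. Each endpoint has probability at least $(\bar\beta-\bar\alpha)/2$. The changing probabilities contribute at least $-(\bar\beta-\bar\alpha)/2$ to the derivative. The derivative is thus at least $-\vartheta$.

*Proof of Lemma 2(c).* Put $V=S\cup\{x,y\}$. For $f$, the gain is at most $\mathbb E\varphi(t_x)-\mathbb E\varphi(t_y)$ with $\varphi(t)=|x-[t]_V|$. This is nonpositive if $x,y$ are both near, by (A.2), and zero if both are far. Otherwise it is at most 1, and this event has probability $O(\gamma_1r)$.

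For $h$, passing through $V$ reduces the claim to the cases $x\in S$ and $y\in S$. Lemma 5 handles the values of $K$ for which both sets are near. Two events remain.

*Step 1: Exactly one set has a far point.* Then $S$ is near and the added point is far. Let $t$ be its distance from $S$. Put $D=D(S)$ and $B=\max\{1/\gamma_1,\beta,1-\alpha\}\ge D/2$. The event has probability at most $\gamma_1\log(1+t/B)$, and $s\ge\min\{t,D/2\}$.

If $y$ is added, the gain is at most $D$. For $t\ge4B$ it is $O(DB/t)$. Indeed, with probability $1-O(B/t)$ the new outcome is $\{\Phi(S),y\}$, and the proof of Lemma 2(a) applies for each $K$.

If $x$ is added, her truthful cost is at most $D$ and her cost on $S$ is at least $t/2$. She gains at most $D$, and only if $t\le2D$.

In both cases the expected gain is $O(\gamma_1\min\{t,D\})=o(s)$.

*Step 2: Both sets have a far point.* Let $\varphi(t)$ be the cost of $x$ under the spread rule on $V$ with target $t$. It is 1-Lipschitz. By Lemma 4, the gain is at most $\mathbb E\varphi(t_x)-\mathbb E\varphi(t_y)\le1$. We may therefore assume $s<\gamma_1^{-1/2}$. We may also assume that the hull of $V$ meets $[0,1]$, since otherwise $\varphi$ is constant there. Then $D(V)=\Omega(1/\gamma_1)$.

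Suppose $r\le10s$. If $x,y$ are near, (A.1) allows $\vartheta=2r/D(V)=o(s)$ in (A.2). If both are far, the targets agree. The remaining event has probability $O(\gamma_1r)=o(s)$.

Now suppose $r>10s$ and, by symmetry, $x<y$. Then $V$ splits into groups $X$ and $Y$, within $s$ of $x$ and $y$, and $r=\Omega(1/\gamma_1)$. Except with probability $O(\gamma_1s)$, each group is entirely near or entirely far. Expression (A.1) is $O(s)$ on $V$. For $m\in Y$ it equals
$$(x-\alpha)+(\beta-m)+O(s^2/r).\tag{A.3}$$
Hence $\varphi$ is $O(s/r)$-Lipschitz outside the hulls of the groups. We are done unless a group containing a point of $S$ has a hull meeting $[0,1]$. That group is near and the other is far.

If it is $X$, then $t_y$ has the law of $t_{x'}$ for any $x'\in S\cap X$. Applying (A.2) to $x,x'$ gives $O(s/r)$.

If it is $Y$, compare the truthful outcome with the spread rule on $V$ with target $t_y$, as (I2) permits. In both, the rounded point is in $Y$ with probability $1-O(s/r)$. The mean of the target, projected onto the hull of the near group, depends only on that group's endpoints. It equals the right endpoint if that is at most 0, the left endpoint if that is at least 1, and $\bar\alpha+(\bar\beta^2-\bar\alpha^2)/2$ otherwise. This function is nondecreasing and 1-Lipschitz in each endpoint. By (A.3), adding $y$ lowers the cost by at most $O(s^2/r)=o(s)$. ∎

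### A.5 Regularity

*Proof of Lemma 2(d).* Move the point continuously. A rounding probability changes at rate at most the inverse of its gap, and the resulting displacement is that gap. The target probabilities change at rate $O(1)$, and targets are within distance 1 of each other. The spread probabilities change at rate $O(1/D(S))$, with displacement at most $D(S)$.

The probabilities of the three rules change at rate $O(1/\Sigma)=O(K/D(S))$. If $\alpha<0$, the probability that $y_1=0$ changes at rate $O(1/\bar\beta)$. In that case the core rule has probability $O(K\bar\beta/D(S))$. The facility $y_2$ is symmetric. Each of these changes contributes $O(K)$ to the Wasserstein derivative.

Finally, the point crosses the near–far boundary at rate $O(\gamma_1/K)$. This moves the target by at most 1. It changes which step of Definition 3 applies only when $D(S)\le2K$. Its contribution is therefore $O(\gamma_1)$. ∎

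*Proof of Lemma 2(e).* The scout rule has probability at most $\nu/\theta=O(K_1^2v/r)$. The spread rule always opens a point of $X$, and it misses $y$ with probability $O(D(X)/r)$.

For the core rule, take $y$ to the right of $X$. Whenever this rule has positive probability, $y>\xi\bar\beta$, so $y_1$ is in the hull of $X$. We have $y_2=y$ unless $y>1$ and some $t\in X$ satisfies $1-t\le\xi(1-\bar\alpha)$. This has probability $O(D(X)/(1-\bar\alpha))$, while the core rule then has probability $O(K_1(1-\bar\alpha)/r)$.

Now move $y$. Outside the scout rule, $x$ has cost at most $2s$. If $r\ge10K_1$, only the spread rule is used. The point $y$ can then affect the target only when $X$ is far, in which case the target matters only for rounding across the long gap. All probabilities change by $O((s+1)/r)=o(1)$.

If $r<10K_1$, then $s\le10K_1\eta$. Crossing the near–far boundary contributes $O(\gamma_1s)$. Otherwise, the rates in the proof of (d) show that the probabilities change by $O(K_1s/r)$. The scout-rule probability changes by a relative amount $O(K_1s/r)$, and that rule costs $O(r)$. The total change is $o(s)+O(K_1^3vs/r)$. ∎

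## B Incentive Bounds: Proofs and Details

### B.1 Activation Sampling

*Proof of Lemma 3.* Report $j$ is active with probability at most $\Lambda|z_j-F|/T_F$. If some report is active, $G(F)$ lies in the hull of the active reports. The cost at $p$ is then at most the sum of $d(p,\{F,z_j\})$ over them. Likewise, $|G(F)-F|\le B$ requires an active report within $B$ of $F$. Adding the proportional fallback proves (a) and (b). Independence gives their conditional forms.

For (c), move the anchor $t$ and couple the discrete choices. The activation and fallback probabilities change at total rate $O(\Lambda n/T_t)$. A report crosses $\zeta\ell$ at rate $O(1/\ell)$ and is active with probability $O(\Lambda\ell/T_t)$. The goal changes at rate $O(1)$, only when $\ell\le1$, and this matters only if some report is active. Thus $G(t)$ changes at rate $O(K_2n/T_t)$ in total variation. The saving is at most $B$, and by (b) it is positive with probability $O(K_2nB/T_t)$. This proves (c).

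For (d), use the coordinates of Definition 4 and put $a=|x|$. Let $\phi(w)=(a-|x-w|)_+$ be her saving from a partner at $w$. First hold the rate $\mu=\Lambda/T_F$ fixed. We show that truthfulness is then optimal.

The activation probability $P(w)$ is increasing and concave on $w\ge0$, with $P(0)=0$. Hence, for $x>0$ and $0\le q\le x$,
$$P(y)(q-r)_+\le P(x)(1+r/x)(q-r)_+\le P(x)q.\tag{B.1}$$
Condition on the activity of the other reports.

If none is active, her truthful saving is $u+P(x)c$. Since $u'\le u$, her saving after deviating is at most $u+P(y)(c-r)_+$. For $x>0$, apply (B.1). For $x\le0$, a report with $P(y)>0$ has $r\ge a\ge c$.

Otherwise let $m$ be the output without her. An agent with $x\le0$ is indifferent. If $x\ge\ell/2$, truthfulness maximizes her activation probability. By Definition 4, the outputs she can obtain are $[m,\infty)$ if $m<\zeta\ell$, and the interval between $m$ and $\ell$ otherwise. A truthful active report gives the point of this interval nearest to $x$. If $0<x<\ell/2$, outputs at or beyond $\ell$ are useless to her. With $q=(x-m)_+$, being active gains her $q$ when truthful and at most $(q-r)_+$ otherwise. Again (B.1) applies.

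Next, at any rate $\mu$, her truthful cost is at most $(1+\mu T_F)c$, as in (a). Her saving after deviating is at most $(1+4\mu T'_F)u'$. Indeed, an output produced by activation is either an active report or $\ell$. In the latter case some active $w$ lies in $[\ell/4,\ell]$, and $\phi(\ell)\le4\phi(w)$. This proves the last two claims of (d).

Finally, $\log\mu$ is uniform on an interval of length $1/\gamma_2$, which the deviation shifts. On the overlap of the two intervals she gains nothing. If $T'_F>T_F$, the unmatched deviating rates lie in $[1/(\eta T'_F),1/(\eta T_F)]$. Integrating the saving bound over them gives
$$O(\gamma_2/\eta)\,u'\,(T'_F/T_F-1).$$
If $0<T'_F<T_F$, integrating the cost bound over the unmatched truthful rates gives $O(\gamma_2/\eta)\,c\,(T_F/T'_F-1)$. Both are $o(\Delta_F)$ by Lemma 1(b). If either sum is zero, her truthful cost is zero. ∎

### B.2 Changing the Profile Entry

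*Proof of Proposition 1.* Fix $\rho$. Let $\omega,\omega'$ be the override probabilities before and after the change. Within $Q$ she gains nothing, by Lemma 2(b). Within an override she gains $o(\mathbb E\Delta_F)$, by Lemma 3(d). It remains to bound the effect of $\omega\ne\omega'$.

If $\omega'>\omega$, Lemma 2(a) bounds this effect by $\omega'-\omega$ times her expected deviating saving from $G$. If $\omega'<\omega$, it is at most $\omega-\omega'$ times her truthful override cost. We bound these products for each anchor $F$.

Put $D=D(C)$, $a=|x-F|$, $t=T'_{c_1}-T_{c_1}$ and $t_F=T'_F-T_F$. The density bound and $\Theta\ge1/\gamma_3$ give
$$|\omega'-\omega|\le\frac{\gamma_3|t|}{\max\{\min\{T_{c_1},T'_{c_1}\},\,nD/\gamma_3\}}.$$
If $t_F/t\ge1/2$, the right side is at most $4\gamma_3|t_F|/\min\{T_F,T'_F\}$. Lemmas 1(b) and 3(d) then bound the product by $O(\gamma_3K_2)\Delta_F$.

Otherwise $|t|\le2|t-t_F|\le4\min\{r,D\}$ and $|t_F|\le6D$. Since $\omega\ne\omega'$, all four sums are comparable and are $\Omega(nD/\gamma_3)$. The product is $O(\gamma_3\min\{r,D\}\,a/T_F)$.

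If $a\le20D$, then $r\le46D$, and Lemma 1(a) gives $\Gamma\ge r/2$. The product is $o(\Gamma/n)$.

If $a>20D$, then $t\ne t_F$ forces $x$ and $y$ onto opposite sides of $F$. Her false report then contributes no saving, so
$$\Delta_F=(a^2+ut_F)/T'_F=\Omega(a^2/T_F).$$
The product is $o(\Delta_F)$. ∎

### B.3 Changing a Committee Member

*Proof of Proposition 2.* Let $C,C'$ be the two committees, with diameters $D,D'$ and thinned sets $S,S'$. Let $\omega=\Pr[T_{c_1}\ge\Theta nD]$. Put $H=h(x;S)$ if $|S|\ge2$, and $H=g(x;S)$ otherwise. Given $\rho$, the truthful cost is
$$W=(1-\omega)H+\omega\,g(x;S)\le f(x;S)\le D.$$
Define $\omega',H',W'$ similarly. We must show $\mathbb E(W-W')\le o(s+\Gamma)$.

Call a group of points *merged* if all its pairs are close. If a group of diameter at most $B$ is not merged, then $\rho\max\delta\le2B$ on it. By the density bound,
$$\mathbb E[\rho\max\delta;\ \text{not merged}]\le2\gamma_2B.\tag{B.2}$$
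By Lemma 2(d), *restoring* the deleted points of an unmerged group therefore changes $\Phi$, and $Q$ without its scout, by $o(B)$ in expectation.

*Case 1: The false report is isolated, $D\le r/K_2^2$.* Here $s\ge D/2$. If $\Gamma\ge r/2$, then $W\le D=o(\Gamma)$. Otherwise Lemma 1(a) gives $T_y<4nr$, so $\omega'=0$.

If $C$ is merged, then $S=\{c_1\}$. Either $c_1=x$ and $W=0$, or $S'$ is $\{c_1\}$ or $\{c_1,y\}$. None of these gives a gain.

Otherwise $\delta(x)\le2K_2D\le2r/K_2$, and $y$ is close to no member. Add $x$ to $S'$ using Lemma 2(c), and restore $C$ using (B.2). It remains to show $h(x;C\cup y)\ge f(x;C)-o(D)$.

If $y$ is far, the target is unchanged and lies within $O(r/K_2)$ of $x$. With probability $1-o(1)$ the outcome is $\{\Phi(C),y\}$, as required.

If $y$ is near, then $r=O(K_1)$. Thus $C$ lies within $O(K_1/K_2)$ of a predicted point, say 0, and $f(x;C)\le|x-[0]_C|+o(D)$. The spread and scout rules cost at least $|x-[0]_C|-o(D)$. If $y>x$, the core rule serves $x$ at $[0]_C$. If $y<x$, it has probability $O(K_1/K_2)$.

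*Case 2: The true location is isolated, $D'\le\eta^2r$.* Here $s\ge D'/2$. If $x$ is deleted, then $C'$ is merged and $S=S'=\{c_1\}$. If $S=\{x\}$, then $W=0$. So assume $S=\{x\}\cup Y$, where $Y\subseteq C'$ is nonempty.

*Case 2a: $\Gamma\ge\eta r$.* Errors of order $K_1D'$ are now $o(\Gamma)$. Put $h^*=h(x;\{x,y\})$. By Lemma 2(c,d), $h(x;S)\le h^*+o(\Gamma)$ and $h(x;S')\ge h^*-o(\Gamma)$.

We claim that also $g(x;S')\ge h^*-o(\Gamma)$. Only the scout rule contributes to $h^*$, so assume $\{x,y\}$ can be left-sided. If $v\le\eta^2r$, then $h^*=O(K_1^2v)=o(\Gamma)$. Otherwise note that the goal is 1, and that an active vote puts $G(F)$ above $1/2$. Her cost is then at least $|x-[0]_{\{x,y\}}|-D'\ge h^*-D'$. A smaller cost requires that no vote be active and that $|G(F)-F|\le3r$. By Lemma 3(b), this has probability at most
$$\int_0^\infty e^{-\mu nv/4}\,O(\mu nr)\,\gamma_2\frac{d\mu}{\mu}=O(\gamma_2r/v)=o(\eta).$$
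This proves the claim and settles the case $\omega=0$.

If $\omega>0$, then $T_y=\Omega(nr/\gamma_3)$ and $\omega'\ge\omega$. Lemma 3(b) gives $g(x;S')\ge r-o(\Gamma)$. Since $h^*\le r$, both $W\le(1-\omega)h^*+\omega r+o(\Gamma)$ and $W'\ge(1-\omega)h^*+\omega r-o(\Gamma)$.

*Case 2b: $\Gamma<\eta r$.* Now $T_y<4nr$ and $\omega=0$. By Lemma 2(e),
$$W=O(K_1D(Y)+K_1^2v).$$
If the term in $v$ is present, Lemma 1(a) gives $v=O(\eta r)$. In an override of $C'$, some vote is then active with probability $\Omega(v/(\eta r))$, and her cost on that event is $\Omega(r/K_1)$. This outweighs the term in $v$. In all cases, therefore,
$$W=o(r),\qquad W-g(x;S')\le O(K_1D(Y)).\tag{B.3}$$

Suppose $|S'|=1$. If $C'$ is merged, then $|Y|=1$ and there is no gain. Otherwise $\rho\delta(y)$ is within a factor $O(L)$ of $D'$. This has probability $O(\gamma_2)$, so (B.3) bounds the expected gain by $o(s)$.

Suppose $|S'|\ge2$. By (2),
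$$1-\omega'=\Omega(\min\{1,D'/(\gamma_3r)\}).$$
If no scout can lie within $r/10$ of $x$, then $H'\ge r/10$. The loss $(1-\omega')(H'-W)$ outweighs the gain in (B.3).

Otherwise, by symmetry, $S'$ is left-sided, $r\le2$ and $1/2<x<3/2$. Then $Q(S)$ is the core rule, so $W=O(D'(x-1)_+)$. Moreover $W=0$ unless $Y$ has a positive point, in which case the scout is at most $1+D'$. If $x-1\le2D'$, then $W=O(D'^2)=o(s)$. Otherwise $H'\ge(x-1)/2$ and $(1-\omega')H'\ge W$.

*Case 3: $D>r/K_2^2$ and $D'>\eta^2r$.* Write $g=g(x;S)$ and $g'=g(x;S')$. Then
$$W-W'=(1-\omega)(H-H')+\omega(g-g')+(\omega-\omega')(g'-H').\tag{B.4}$$

*Step 1: Changes in thinning.* Let $E$ be the event that some other member is close to exactly one of $x,y$. Put $w=\rho(\delta(x)+\delta(y))$. We claim
$$\mathbb E[w;E]=O(\gamma_2r).\tag{B.5}$$
This is clear if $\delta(x),\delta(y)\le2r$. Otherwise these two values are comparable. For a member that can be close to either point, the two threshold values of $\rho$ then differ by $O(r/\delta(x))$. The density bound gives (B.5).

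Outside $E$, either $S=S'$ or the sets differ by replacing $x$ with $y$. Let $S_0$ be the thinned set of the other members alone. In all cases, $S$ and $S'$ are within Hausdorff distance $O(w)$ of $S_0\cup x$ and $S_0\cup y$.

*Step 2: The override terms.* Assume $\omega$ or $\omega'$ is positive, and put $B=D+r=O(K_2^2\min\{D,D'\})$. Then $T_t\ge K_2^7nB$ for all $t$ within $B$ of $x$, so $\Gamma\ge r/2$. The density bound gives $|\omega-\omega'|=O(\gamma_3K_2^2r/B)$. Thus the last term of (B.4) is $o(r)$.

By Step 1 and Lemma 2(c,d), the two anchor laws are at Wasserstein distance $O(r)$, and $\mathbb E[f(x;S)-f(x;S')]\le o(r)$. Lemma 3(c) now gives $\mathbb E(g-g')\le o(r)$.

*Step 3: The term $H-H'$ when $s+\Gamma\ge\eta^3r$.* Outside $E$, the gain is $o(s)$ by Lemma 2(c).

On $E$, first suppose $|S'|\ge2$. Add $x$ to $S'$ by Lemma 2(c). Pass to $S_0\cup\{x,y\}$ by (d), to $S_0\cup x$ by (c), and to $S$ by (d). The gain is $o(s)+O(K_1w)$. If instead $|S'|=1$, then $D'=O(w)$, and the gain is at most $D=O(w/\eta^2)$.

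By (B.5), the expected gain is $o(s)+O(\gamma_2r/\eta^2)=o(s+\Gamma)$.

*Step 4: The term $H-H'$ when $s+\Gamma<\eta^3r$.* The points of $C\cup y$ form groups $X$ and $Y$, within $s$ of $x$ and $y$. Since $D'>\eta^2r$, the group $X$ contains another member, so $x$ never uses a scout. If a set meeting both groups is left- or right-sided, Lemma 1(a) gives $v=O(\eta^3r)$.

If any pair from different groups can be close, the closeness thresholds of all such pairs agree up to a factor $1+O(s/r)$. The event that some but not all are close therefore has probability $O(\gamma_2s/r)$ and contributes $o(s)$. If all are close, both thinned sets consist of the first member, and there is no gain.

Otherwise the groups are thinned separately. Restore each unmerged group by (B.2). If the truthful set contains $x$, Lemma 2(c) lets us insert $x$ into the deviating set, or substitute it for the survivor of $X$. Up to an expected error $o(s)$, we are comparing
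$$X^*\cup Y^*\quad\text{with}\quad X^*\cup Y^{**}.$$
Here $X^*$ is $X$ or a single point. Either $Y^{**}=Y^*\cup y$, or $Y^*$ and $Y^{**}$ are single points within $2s$ of each other.

If $x\in X^*$, the gain is $o(s)$, by Lemma 2(c) in the first case and Lemma 2(e) in the second. Otherwise $X^*=\{\tilde x\}$, and the same bound holds for an agent at $\tilde x$. By Lemma 2(e), with probability $1-o(1)$ each outcome consists of $\tilde x$ and at most one point in the hull of $Y$. In both sets, the cost of $x$ therefore equals the cost of $\tilde x$ plus $|x-\tilde x|$, up to $o(s)$. Her gain is $o(s)$ as well. ∎
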